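# The Polyhedral Trust-Region Curve of a Banded System of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral norms turn the trust-region model for $F(x)=0$ into a linear program that retains the sparsity of the Jacobian. We ask whether sparsity also keeps the dependence of this program on the radius simple. Let the trust region be an $\ell_\infty$ ball, let the residual norm be a convex combination of the $\ell_1$ and $\ell_\infty$ norms, and let the Jacobian be an $n\times n$ band matrix. For every bandwidth and every such norm, we classify the worst-case number of linear pieces of the exact optimal value as a function of the radius. This number is polynomial for two diagonals and exponential for four or more. For tridiagonal Jacobians it is $n^{\Theta(\log n)}$ in the $\ell_\infty$ norm, and $2^{\Theta(n)}$ as soon as the $\ell_1$ norm has positive weight. Both tridiagonal orders are attained by diagonal scalings of the second-difference matrix. When the $\ell_1$ norm has positive weight, computing one exact step for a general tridiagonal Jacobian is P-hard.

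**Key Words:** Nonlinear systems, trust region, polyhedral norms, band matrices, parametric linear programming.

## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and suppose that a trust-region method is applied to the system

$$F(x)=0. \tag{1.1}$$

We write $F$ and $J$ for the residual and the Jacobian at the current iterate. The Levenberg–Marquardt trial steps for the various radii lie on the smooth curve $-(J^TJ+\lambda I)^{-1}J^TF$. Models based on polyhedral norms avoid the product $J^TJ$. They were used by Madsen (1975)[15] and by Duff, Nocedal and Reid (1987)[6]. El Hallabi and Tapia (1993)[8] proved global convergence for arbitrary norms, and El Hallabi [7] extended that theory to inexact steps. For large sparse systems, the last section of [7] recommends the subproblem

$$\phi(\mu)=\min\{\|F+Js\|_a:\ \|s\|_\infty\le\mu\},\qquad \|r\|_a=(1-\gamma)\|r\|_1+\gamma\|r\|_\infty, \tag{1.2}$$

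where $0\le\gamma\le1$. We call $\gamma=1$ the *minimax case*.

After rejecting a step, the algorithm of [7] returns to (1.2) with the same $F$ and $J$ and a smaller $\mu$. The exact solutions form a polygonal counterpart of the Levenberg–Marquardt curve. The function $\phi$ is convex and piecewise linear, and a simplex method that follows the curve must pivot at each of its breakpoints. How many pieces can $\phi$ have when $J$ is sparse, and does the answer depend on the norm?

We answer this question for band matrices. Say that $J$ has $w$ *diagonals* if $J_{ik}=0$ unless $-q_1\le k-i\le q_2$, where $q_1,q_2\ge0$ are fixed and $w=q_1+q_2+1$. Let $N(n)$ be the largest number of pieces of $\phi$ over all $F$ and all such $J$ of order $n$. We prove the following estimates for $N(n)$.

| | $w\le2$ | $w=3$ | $w\ge4$ |
|---|---|---|---|
| $\gamma=1$ | $O(n^6)$ | $n^{\Theta(\log n)}$ | $2^{\Theta(n)}$ |
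| $0\le\gamma<1$ | $O(n^6)$ | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

The main result is the entry $n^{\Theta(\log n)}$.

Exponential paths are known for general parametric linear programs (Murty (1980)[18]), for support vector machines (Gärtner, Jaggi and Maria (2012)[11]), and for the lasso (Mairal and Yu (2012)[16]). The closest sparse example is due to Gärtner, Helbling, Ota and Takahashi (2013)[10]. They show that the Klee–Minty cube, which has two variables per inequality, has a planar projection with $2^n$ vertices. One coordinate of that projection is a dense linear form. Our exponential examples adapt to (1.2) the repeated folding that underlies their construction and that of Ben-Tal and Nemirovski (2001)[1]. On the positive side, Bento, Furmaniak and Ray (2018)[2] obtained a sharp quadratic bound for the weighted fused lasso, a bidiagonal problem with a least-squares term.

The order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths. There the upper bound is due to Gusfield (1980)[12] and the lower bound to Carstensen (1983)[3]; Gajjar and Radhakrishnan (2019)[9] extended the latter to planar graphs. Those examples need unbounded width, because Gusfield's halving argument gives a polynomial bound for layered graphs of bounded width. Our lower bound holds at constant width and uses a different construction. Our upper bound borrows the idea of halving, which Lueker, Megiddo and Ramachandran (1990)[14] also use for systems with two variables per inequality. To our knowledge, neither bound was known for (1.2).

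Section 2 collects elementary properties of the curve, and Section 3 treats two diagonals. Sections 4 and 5 prove the upper and lower bounds in the minimax case. Section 6 treats $\gamma<1$, including the hardness of a single step. Section 7 discusses the scope of the results.

## 2. The Trust-Region Curve.

A *piece* of a piecewise linear function is a maximal nondegenerate interval on which it is affine. Put $r=F+Js$ and

$$\Pi=\{(\mu,t,s,e):\ |s_k|\le\mu,\ \ |r_k|\le t,\ \ |r_k|\le e_k,\ \ 1\le k\le n\}. \tag{2.1}$$

The epigraph of $\phi$ is the image of $\Pi$ under the map to $(\mu,\ (1-\gamma)\sum e_k+\gamma t)$. Since $\Pi$ has at most $2^{6n}$ faces, $N(n)\le2^{6n}$.

The first lemma relates the pieces of $\phi$ to the segments of a solution curve.

**LEMMA 2.1.** *If $\phi$ has $K$ pieces, then (1.2) has a continuous solution curve $s(\mu)$ with at most $K$ affine segments. Every piecewise affine solution curve has at least $K/(3n)$ segments.*

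*Proof.* If $\phi$ is affine on an interval, the affine interpolant of solutions at its endpoints is feasible and optimal by convexity. On the unbounded piece $\phi$ is constant, and we keep $s$ constant. Conversely, along a line the $\ell_1$ norm has at most $n$ breakpoints and the $\ell_\infty$ norm at most $2n-1$. So $\|\cdot\|_a$ has at most $3n$ pieces there. □

**LEMMA 2.2.** *Let convex piecewise linear functions $g_i$ converge pointwise on an interval to a piecewise linear function $g$ with $K$ pieces. Then $g_i$ has at least $K$ pieces there for all large $i$.*

*Proof.* Center disjoint closed intervals at the breakpoints of $g$. On each of them $g$ satisfies the midpoint inequality strictly. So does $g_i$ for large $i$. □

For fixed $\mu$, the value $\phi(\mu)$ is continuous in $(F,J,\gamma)$. By Lemma 2.2 it therefore suffices to prove upper bounds for a dense set of data. Likewise, every lower bound persists under small perturbations of the data.

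**REMARK 2.1.** Adding zero columns to $J$, or zero rows with zero entries of $F$, does not change $\phi$. Such padding can shift the band at the cost of increasing $n$ by at most $w$. So only the number of diagonals affects the estimates in Section 1, and we may position the band as convenient.

## 3. Two Diagonals.

In this section we show that every breakpoint is determined by two equations from a short list.

**THEOREM 3.1.** *If $w\le2$, then $N(n)=O(n^6)$, uniformly in $\gamma\in[0,1]$.*

*Proof.* We may assume that $\gamma<1$ and that $J$ is lower bidiagonal, with no zero entry in its band. Define
$$\alpha_1=1,\qquad \beta_k=\alpha_kJ_{kk},\qquad \alpha_{k+1}=-\beta_k/J_{k+1,k}.$$
We may also assume that the $|\alpha_k|$ are distinct. With $\beta_0=s_0=0$, we have

$$\sum_{i<k\le j}\alpha_k(r_k-F_k)=\beta_js_j-\beta_is_i\qquad(0\le i<j\le n). \tag{3.1}$$

Let $\mu>0$ be a breakpoint with $\phi(\mu)>0$; this excludes at most one breakpoint. Since $\Pi$ contains no line, $(\mu,\phi(\mu))$ is the image of a vertex $(\mu,t,s,e)$ of $\Pi$. At this vertex $e_k=|r_k|$ and $t=\|r\|_\infty>0$.

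Mark the index $0$ and all indices $i$ with $|s_i|=\mu$. For marked $i$ write $s_i=\sigma_i\mu$. Call the set $(i,j]$ between two consecutive marked indices a *block*. Call a block *tight* if $r_k=\epsilon_kt$ with $\epsilon_k\in\{0,\pm1\}$ throughout it. For a tight block, (3.1) is a linear equation in $(\mu,t)$.

These equations determine $(\mu,t)$. Suppose instead that some $(\dot\mu,\dot t)\ne0$ solves their homogeneous versions. Set $\dot r_k=\epsilon_k\dot t$ whenever $r_k=\epsilon_kt$ with $\epsilon_k\in\{0,\pm1\}$. Each block that is not tight contains a further component. Hence the remaining $\dot r_k$ can be chosen so that every block satisfies
$$\sum_{i<k\le j}\alpha_k\dot r_k=(\beta_j\sigma_j-\beta_i\sigma_i)\dot\mu.$$
Put $\dot s=J^{-1}\dot r$ and $\dot e_k=\operatorname{sign}(r_k)\dot r_k$. By (3.1), $\dot s_i=\sigma_i\dot\mu$ at every marked index. This direction keeps all active constraints of (2.1) active, which is impossible at a vertex.

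It remains to count the possible equations. A change of $r$ within a block that preserves $\sum\alpha_kr_k$ changes only unmarked components of $s$. Since $\gamma<1$, the part of $r$ in the block therefore minimizes $\sum|r_k|$ subject to $|r_k|\le t$ and to the given value of $\sum\alpha_kr_k$. So there is a multiplier $\lambda$ such that each $r_k$ minimizes $|\rho|-\lambda\alpha_k\rho$ over $\rho\in[-t,t]$.

In a tight block, the nonzero $\epsilon_k$ thus belong to the largest $|\alpha_k|$ and equal $\operatorname{sign}(\lambda\alpha_k)$. This leaves $O(n)$ patterns for each pair $(i,j)$, and $O(n^3)$ equations in all. Two of them determine $\mu$. □

## 4. An Upper Bound for Three Diagonals in the Minimax Case.

In this section we describe the epigraph of $\phi$ by a polygon that depends on the parameter $\theta=(\mu,t)$ and is modified one constraint at a time. Polygons may be segments or points.

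**DEFINITION 4.1.** A *planar program* of length $m$ starts from $P_0(\theta)=\{a(\theta)\}$, where $a:\mathbb R^2\to\mathbb R^2$ is affine. It forms $P_1(\theta),\dots,P_m(\theta)$ by operations of two kinds:

- a *cut*, $P_j(\theta)=\{p\in P_{j-1}(\theta):\ u\cdot p\le\ell(\theta)\}$;
- a *sweep*, $P_j(\theta)=\{p+\tau d:\ p\in P_{j-1}(\theta),\ \ell(\theta)\le\tau\le\ell'(\theta)\}$.

The nonzero vectors $u,d$ and the affine functions $\ell,\ell'$ depend only on $j$. A *target set* of the program is a set $\{\theta:\ b(\theta)\in P_m(\theta)\}$ with $b$ affine.

The graph of each $P_j$ is a convex polyhedron. Each nonempty $P_j(\theta)$ is a compact polygon whose edges are parallel to sweep directions or to cutting lines. Let $S(m)$ be the least integer, at least $4$, such that every target set of a program of length at most $m$ is an intersection of at most $S(m)$ closed half-planes. It is finite by Fourier–Motzkin elimination.

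A *moving line* is a family $L(\theta)=\{p:\ u\cdot p=\ell(\theta)\}$ with $u\ne0$ fixed and $\ell$ affine. In the next two lemmas the program has length at most $m$, where $m\ge1$.

**LEMMA 4.1.** *For each $j$ there is a set $\mathcal L_j$ of at most $2m(m+1)$ moving lines such that, for every $\theta$, every vertex of $P_j(\theta)$ lies on one of them.*

*Proof.* A vertex $z$ is the unique maximizer of $v\cdot p$ for some $v$ that is orthogonal to no sweep direction. Trace it backwards. At a sweep, it is the unique maximizer on the preceding polygon plus $\ell(\theta)d$ or $\ell'(\theta)d$, according to the sign of $v\cdot d$. At a cut, it either lies on the cutting line or is the unique maximizer on the preceding polygon.

Thus $z$ lies on a translate of a cutting line, or of the horizontal line through $a(\theta)$. The translation is affine in $\theta$ and is determined by that line and by the signs of the numbers $v\cdot d$. There are at most $m+1$ such lines. Since $v\in\mathbb R^2$, there are at most $2m$ sign patterns. □

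Let $h_j(v,\theta)$ be the support function of $P_j(\theta)$. Call $P_j$ *regular* at $\theta_0$ if, on some open disc about $\theta_0$, either it is empty throughout, or it is nonempty throughout and $h_j(v,\cdot)$ is affine for every $v$.

In the second case,
$$P_j(\lambda\theta+(1-\lambda)\theta')=\lambda P_j(\theta)+(1-\lambda)P_j(\theta')\qquad(0\le\lambda\le1)$$
on the disc. The normal fan at any point of the disc therefore refines the fan at any other point, so the fan is constant. Consequently the vertices are affine in $\theta$, while their tangent cones and the directions of the edges are constant.

**LEMMA 4.2.** *There are $O(m^3)$ sets, each an intersection of at most $S(m)$ closed half-planes, such that all the $P_j$ are regular outside the union $\Sigma$ of the boundaries of these sets.*

*Proof.* For each sweep take the set $\{\ell\le\ell'\}$. For each cut $j$, with cutting line $L'$, and each $L\in\mathcal L_{j-1}$, take

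- the set $\{\theta:\ L(\theta)=L'(\theta)\}$, if the two lines are parallel;
- the target set $\{\theta:\ q(\theta)\in P_{j-1}(\theta)\}$, if they meet in a point $q(\theta)$.

In the second case $q$ is affine, because both lines have fixed directions.

Let $\theta_0\notin\Sigma$, and argue by induction on $j$. The case $j=0$ is clear, and so is the case in which $P_{j-1}$ is empty near $\theta_0$. At a sweep, either $\ell>\ell'$ near $\theta_0$ or $\ell\le\ell'$ near $\theta_0$. So $P_j$ is locally empty, or its support function is a sum of two functions affine in $\theta$.

Consider a cut. For a vertex $z(\theta)$ of $P_{j-1}(\theta)$ put $\sigma(\theta)=u\cdot z(\theta)-\ell(\theta)$. We claim that this affine function has constant sign, possibly zero, near $\theta_0$. Otherwise $\sigma(\theta_0)=0$ and $\sigma$ is not constant. Finitely many proper affine subspaces cannot cover a disc, so Lemma 4.1 gives a single $L\in\mathcal L_{j-1}$ with $z(\theta)\in L(\theta)$ for all nearby $\theta$.

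If $L$ is parallel to $L'$, then $\{L=L'\}$ is the line $\{\sigma=0\}$, and $\theta_0\in\Sigma$. If not, then
$$q(\theta)=z(\theta)-\sigma(\theta)e,$$
where $e$ is the direction of $L$ normalized by $u\cdot e=1$. The tangent cone at a vertex cannot contain both $e$ and $-e$, and $\sigma$ takes both signs arbitrarily near $\theta_0$. Hence $q(\theta)\notin P_{j-1}(\theta)$ at points arbitrarily near $\theta_0$, although $q(\theta_0)\in P_{j-1}(\theta_0)$. Again $\theta_0\in\Sigma$. This proves the claim.

Near $\theta_0$, the polygon $P_j(\theta)$ is therefore the convex hull of a fixed collection of old vertices and of the points where $L'$ crosses a fixed collection of old edges. All these points are affine in $\theta$. If there are none, $P_j$ is locally empty. Otherwise $h_j(v,\cdot)$ is locally a maximum of affine functions, hence convex. It is also concave, since the graph of $P_j$ is convex. So it is affine. □

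**PROPOSITION 4.1.** *There is an absolute constant $C$ such that $S(2m)\le Cm^7S(m)$ for all $m\ge1$.*

*Proof.* Let $Q$ be a target set of a program of length at most $2m$. Split the operations into two consecutive groups of at most $m$. Run the first group forwards from $a(\theta)$ to obtain $P(\theta)$. Run the second backwards from $b(\theta)$, replacing each $d$ by $-d$, to obtain $P'(\theta)$. Then $\theta\in Q$ if and only if $0\in P(\theta)-P'(\theta)$.

Let $\mathcal V$ consist of both unit normals to each sweep direction, each cutting line and each coordinate axis. When both polygons are nonempty, $\theta\in Q$ is equivalent to

$$h(v,\theta)+h'(-v,\theta)\ge0\qquad(v\in\mathcal V), \tag{4.1}$$

where $h,h'$ are their support functions. These are $O(m)$ inequalities.

Apply Lemma 4.2 to both programs, and let $\Sigma$ be the union of the resulting $M=O(m^3)$ boundaries. It consists of at most $MS(m)$ edges, which may be unbounded or degenerate. An edge meets the boundary of a convex set in at most two points or in an interval. Subdividing at these points and at the endpoints of these intervals gives a plane graph with $O(M^2S(m))$ edges. So the complement of $\Sigma$ has $O(M^2S(m))$ components.

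On each component, either one of the two polygons is empty throughout, or all the functions in (4.1) are affine. The boundary of $Q$ is thus covered by $MS(m)+O(mM^2S(m))$ lines. This bounds the number of edges of $Q$ if it has interior points. Otherwise four half-planes suffice. □

**THEOREM 4.1.** *If $\gamma=1$ and $w=3$, then $N(n)\le n^{(7/2)\log_2n+O(1)}$.*

*Proof.* We may assume that $J$ is lower triangular, with no zero entry in its band. Put $s_{-1}=s_0=0$, give these two dummy variables arbitrary nonzero coefficients in the band, and let $p_k=(s_{k-1},s_k)$. The $k$th row of $r=F+Js$ becomes
$$p_k=A_kp_{k-1}+\frac{r_k-F_k}{J_{kk}}\,(0,1),$$
with $A_k$ invertible. In the coordinates $(A_k\cdots A_1)^{-1}p_k$, the condition $|r_k|\le t$ is a sweep and $|s_k|\le\mu$ is a pair of cuts. Hence $(\mu,t)$ belongs to the epigraph of $\phi$ exactly when $P_{3n}(\mu,t)\ne\emptyset$.

In the original coordinates this polygon lies in $[-\mu,\mu]^2$. Add that square to it by two more sweeps. The result contains $0$ exactly when $P_{3n}\neq\emptyset$. So the epigraph is a target set, and $\phi$ has at most $S(3n+2)$ pieces. Finally, Proposition 4.1 gives $S(2^k)\le S(1)\,C^k\,2^{7k(k-1)/2}$. □

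## 5. Lower Bounds in the Minimax Case.

In this section we show that Theorem 4.1 is sharp apart from the constant $7/2$, and that it fails for four diagonals. A *scaling* of a matrix $B$ is a matrix $D_1BD_2$, where $D_1,D_2$ are diagonal with positive diagonal entries. We denote the second-difference matrix by $T$:
$$(Tz)_k=z_{k-1}-2z_k+z_{k+1},\qquad z_0=z_{n+1}=0.$$

**DEFINITION 5.1.** A *limit system* for an $n\times n$ matrix $B$ has parameters $(\xi,\eta)$ and unknown $z\in\mathbb R^n$. It imposes

- on each $z_k$ at most one condition, of the form $z_k=c$ or $\pm z_k\le c+b\xi$;
- on each $(Bz)_k$ at most one condition, of the form $(Bz)_k=c$ or $\pm(Bz)_k\le c+b\eta$.

The sign and the constants $c\in\mathbb R$ and $b\ge0$ may vary from condition to condition.

**LEMMA 5.1.** *Suppose that a limit system for $B$ is solvable exactly when $\eta\ge g(\xi)$, where $g:\mathbb R\to\mathbb R$ has $K$ pieces. Then, for $\gamma=1$, some $F$ and some scaling $J$ of $B$, the function $\phi$ has at least $K$ pieces.*

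*Proof.* Choose a compact interval $I$ with all breakpoints of $g$ in its interior. After translating the parameters, we may assume that $\xi\ge0$ and $g(\xi)\ge0$ on $I$. For $\varepsilon>0$ put $\mu=1+\varepsilon^2\xi$ and $t=1+\varepsilon^2\eta$. Replace the condition on $\lambda=\pm(Bz)_k$ as follows:

$$\begin{array}{lcl}
\text{no condition}&\longrightarrow&|\lambda|\le t/\varepsilon,\\
\lambda=c&\longrightarrow&|\lambda-c|\le\varepsilon t,\\
\lambda\le c&\longrightarrow&|\lambda-c+1/\varepsilon|\le t/\varepsilon,\\
\lambda\le c+b\eta,\ \ b>0&\longrightarrow&|\lambda-c+b/\varepsilon^2|\le bt/\varepsilon^2.
\end{array} \tag{5.1}$$

Treat the conditions on $z_k$ in the same way, with $(\xi,\mu)$ in place of $(\eta,t)$. After translating and rescaling each $z_k$, the new system reads $\|s\|_\infty\le\mu$, $\|F+Js\|_\infty\le t$, with $J$ a scaling of $B$. It is solvable exactly when
$$\eta\ge g_\varepsilon(\xi):=\varepsilon^{-2}\big(\phi(1+\varepsilon^2\xi)-1\big).$$

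Fix $\xi\in I$. A solution of the limit system at $(\xi,g(\xi))$ solves the new system for small $\varepsilon$, so $g_\varepsilon(\xi)\le g(\xi)$. If $\eta<g(\xi)$, the limit system is unsolvable. By Farkas' lemma it stays unsolvable when its right-hand sides are relaxed by $O(\varepsilon)$. The new system implies such a relaxation, so $g_\varepsilon(\xi)>\eta$ for small $\varepsilon$. Hence $g_\varepsilon\to g$ on $I$, and Lemma 2.2 applies. □

We now use $T$ to compose increasing concave maps of one real variable $v$. A *letter* is one of the maps

$$v\mapsto v+\xi,\qquad v\mapsto v+\eta,\qquad v\mapsto\min_{i\in A}\Big(\frac{K-i}{i}\,v+c_i\Big), \tag{5.2}$$

where $\emptyset\ne A\subset\{1,\dots,K-1\}$ and the $c_i$ are constants. Their *lengths* are $2$, $2$ and $K$, respectively. A *word* $G(\theta;v)$, where $\theta=(\xi,\eta)$, is a composition of letters. Its length is the sum of theirs.

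A word is a minimum of finitely many affine functions of $(\xi,\eta,v)$, each with a positive coefficient of $v$. If the word contains the letter $v+\eta$, the coefficients of $\eta$ are positive too. In that case $\{\theta:\ G(\theta;0)\ge0\}$ is the epigraph of a convex piecewise linear function $g_G:\mathbb R\to\mathbb R$.

**LEMMA 5.2.** *If a word $G$ has length $L<n$, then some limit system for $T$ is solvable exactly when $G(\theta;0)\ge0$.*

*Proof.* Lay the letters along the indices $1,\dots,L+1$ in the order in which they are applied, so that consecutive letters share an endpoint. Give them alternating signs $\sigma=\pm1$. For a letter on the indices $k,\dots,k+K$, put $v=-\sigma z_k$ and $v'=\sigma z_{k+K}$. Then $v'$ is the $v$ of the next letter.

For the third letter in (5.2), impose $(Tz)_{k+i}=0$ for $0<i<K$. This gives
$$\sigma z_{k+i}=\frac{iv'-(K-i)v}{K}.$$
Also impose $\sigma z_{k+i}\le ic_i/K$ for $i\in A$. For the letter $v+\xi$, impose $(Tz)_{k+1}=0$ and $\sigma z_{k+1}\le\xi/2$. For the letter $v+\eta$, impose $\sigma(Tz)_{k+1}\le\eta$ and $\sigma z_{k+1}\le0$.

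In each case the interior unknowns can be chosen exactly when $v'$ is at most the image of $v$ under the letter. Finally, require the first $v$ to be nonpositive and the last $v'$ to be nonnegative. The assertion follows because the letters are increasing. □

Call $\theta^*$ a *crossing* of two words $G,H$ if both words vanish at $(\theta^*;0)$, both are affine in $(\theta,v)$ near that point, and their gradients with respect to $\theta$ there are linearly independent. The next result multiplies the number of crossings by $k$ while roughly doubling the length.

**PROPOSITION 5.1.** *Suppose that two words of length $L$ have at least $X$ crossings. Then for every $k\ge1$ there are two words of length $2L+k+2$ with at least $kX$ crossings. Each contains all the letters of the original words.*

*Proof.* Put $K=k+2$. For $1\le i\le k+1$, let $\tau_i$ be the affine function of slope $(K-i)/i$ that is tangent to the logarithm. Define the letters
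$$\psi_0=\min_{i\text{ even}}\tau_i,\qquad \psi_1=\min_{i\text{ odd}}\tau_i.$$
For $1\le i\le k$, let $(v_i,v_i')$ be the point where the graphs of $\tau_i$ and $\tau_{i+1}$ meet. By strict concavity of the logarithm, all the other tangents pass strictly above this point. So near $v_i$ the functions $\psi_0,\psi_1$ are affine with different slopes, and both equal $v_i'$ at $v_i$.

For $\varepsilon>0$, the maps $\psi_\nu^\varepsilon(v)=\varepsilon\psi_\nu(v/\varepsilon)$ are again letters of length $K$. From the given words $G,H$ form
$$G_\nu(\theta;v)=H\big(\theta;\psi_\nu^\varepsilon(G(\theta;v))\big),\qquad\nu=0,1.$$

Fix one of the $X$ crossings $\theta^*$. Near $(\theta^*;0)$ we can write
$$G(\theta;v)=V(\theta)+\alpha v,\qquad H(\theta;v)=\beta\,(v-W(\theta)).$$
Here $\alpha,\beta>0$, and $(V,W)$ is an affine coordinate system with origin $\theta^*$. Let $\theta_i$ be the point with coordinates $(\varepsilon v_i,\varepsilon v_i')$.

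For small $\varepsilon$, these formulas apply to the evaluation of $G_\nu$ near $(\theta_i;0)$. Thus both $G_\nu$ vanish at that point and are affine near it. Their gradients with respect to $\theta$ are
$$\beta\big(\psi_\nu'(v_i)\nabla V-\nabla W\big),\qquad \nu=0,1,$$
which are independent. So $\theta_1,\dots,\theta_k$ are distinct crossings of $G_0,G_1$. They tend to $\theta^*$ as $\varepsilon\to0$. A single small $\varepsilon$ therefore serves all $X$ crossings and gives $kX$ distinct points. □

**THEOREM 5.1.** *Let $\gamma=1$, $j\ge1$ and $n\ge(4+j/2)2^j$. For some $F$ and some scaling $J$ of $T$, the function $\phi$ has at least $2^{j(j-1)/2-1}$ pieces. Consequently, for $\gamma=1$ and $w=3$,*
$$n^{(1/2-o(1))\log_2n}\le N(n)\le n^{(7/2+o(1))\log_2n}.$$

*Proof.* The words $v+\xi$ and $v+\eta$ have length $2$ and one crossing. Apply Proposition 5.1 with $k=1,2,\dots,2^{j-1}$ in turn. We obtain words $G,H$ of length $(4+j/2)2^j-2$ with at least $2^{j(j-1)/2}$ crossings. Both contain the letter $v+\eta$.

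The abscissa of a crossing is interior to a piece of $g_G$, and $g_H-g_G$ changes sign there. On each piece of $g_G$ this difference is convex, so the piece contains at most two such points. Lemmas 5.2 and 5.1 now give the first assertion. The largest admissible $j$ is $\log_2n-O(\log\log n)$, which gives the lower estimate. The upper estimate is Theorem 4.1. □

A fourth diagonal lets the system carry two numbers instead of one, and this permits repeated folding.

**THEOREM 5.2.** *Let $\gamma=1$ and $n\ge3m+3$. For some $F$ and some lower triangular $J$ with four diagonals, $\phi$ has at least $2^m$ pieces.*

*Proof.* Order the unknowns as $U_0,D_0,u_0,U_1,D_1,u_1,\dots,U_m,D_m$, followed by one dummy unknown. Impose the bounds $U_0\le\xi$ and $u_j\le0$. Assign to $D_0$ the row $U_0+D_0\le\eta$. For $0\le j<m$, assign to $u_j$, $U_{j+1}$ and $D_{j+1}$, respectively, the rows
$$u_j-D_j\le0,\qquad U_{j+1}=U_j+u_j,\qquad D_{j+1}=\tfrac12D_j-u_j-4^{-j-1}.$$
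Assign to the dummy unknown the row $2U_m+D_m\ge0$. This is a limit system for a lower triangular matrix with four diagonals.

With $V_j=U_j+D_j$, it says that $U_0\le\xi$, $V_0\le\eta$, $U_m+V_m\ge0$, and
$$U_{j+1}\le\min(U_j,V_j),\qquad V_{j+1}=\tfrac12(U_j+V_j)-4^{-j-1}.$$
The recursion is monotone, so $U_m+V_m$ is largest when all the upper bounds are attained. Then $D_0=\eta-\xi$ and $D_{j+1}=\frac12|D_j|-4^{-j-1}$. The system is solvable exactly when
$$\xi+\eta\ge\omega(\eta-\xi),\qquad \omega(D_0)=\sum_{j<m}\big(\tfrac12|D_j|+4^{-j-1}\big).$$

The map $D_j\mapsto D_{j+1}$ sends each half of $[-4^{-j},4^{-j}]$ onto $[-4^{-j-1},4^{-j-1}]$. So every sign pattern of $D_0,\dots,D_{m-1}$ occurs on some interval. The slopes of $\omega$ are therefore the $2^m$ distinct numbers $\sum_{j<m}\pm2^{-j-1}$. They lie in $(-1,1)$, so the solvable set is the epigraph of a function of $\xi$ with at least $2^m$ pieces. Apply Lemma 5.1 and Remark 2.1. □

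## 6. Residual Norms with an $\ell_1$ Term.

In this section $0\le\gamma<1$. Both results rest on the fact that, with geometric row weights, $\ell_1$ minimization over a box is forward substitution with clipping.

**LEMMA 6.1.** *For $1\le k\le n$, let $I_k$ be a nonempty closed interval. Let $\lambda_k(z)$ be an affine function of those of $z_{k-1},z_{k-2}$ that have positive index, with linear coefficients at most $A\ge1$ in absolute value. Put $\kappa=1/(4A)$. Then*
$$E(z)=\sum_k\kappa^k|z_k-\lambda_k(z)|$$
*has a unique minimizer $z^*$ on $\prod I_k$, and $z_k^*$ is the point of $I_k$ nearest to $\lambda_k(z^*)$.*

*Proof.* Define $z^*$ recursively by this rule. For feasible $z$, put $\delta_k=|z_k-z_k^*|$ and $\delta_0=\delta_{-1}=0$. Since $z_k^*$ lies between $z_k$ and $\lambda_k(z^*)$,
$$|z_k-\lambda_k(z)|\ge|z_k^*-\lambda_k(z^*)|+\delta_k-A(\delta_{k-1}+\delta_{k-2}).$$
Summing gives $E(z)-E(z^*)\ge\frac12\sum\kappa^k\delta_k$. □

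**THEOREM 6.1.** *Let $\gamma<1$ and $n\ge4m+3$. For some $F$ and some scaling $J$ of $T$, the function $\phi$ has at least $2^m$ pieces.*

*Proof.* For $\xi\in[-1,3]$, let $g(\xi)$ be the minimum of $\|r\|_a$, where $r_k=8^{-k}((Tz)_k-\rho_k)$, subject to
$$z_1=z_2=0,\qquad z_3\le\xi,\qquad z_{4j+4}\le0,\qquad z_{4j+6}=0\qquad(0\le j<m).$$
Take $\rho_2=3$ and $\rho_{4j+4}=(3/4)^{j+1}$ for $0\le j<m$. Let the other $\rho_k$ with $k\ge2$ vanish.

Apply Lemma 6.1 with $A=2$ to the unknowns $z_2,\dots,z_{n+1}$, the last being confined to $\{0\}$. It gives the unique minimizer $z^*(\xi)$ of $\|r\|_1$, which does not depend on $\rho_1$. Every feasible point has $r_1=-\rho_1/8$. Choose $\rho_1$ so large that $\|r\|_\infty=|r_1|$ at $z^*(\xi)$ for all $\xi\in[-1,3]$. Then $z^*(\xi)$ also minimizes $\|r\|_\infty$, so it is the unique minimizer of $\|r\|_a$.

Put $D_j=z^*_{4j+3}$. The clipped recursion gives $D_0=\xi$ and
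$$z^*_{4j+4}=\min(2D_j,0),\qquad z^*_{4j+5}=\min(3D_j,-D_j)+(3/4)^{j+1},\qquad D_{j+1}=-z^*_{4j+5}.$$
Each of the two linear branches of $D_j\mapsto D_{j+1}$ maps its part of $(3/4)^j[-1,3]$ onto $(3/4)^{j+1}[-1,3]$. So $D_m$ has $2^m$ pieces on $[-1,3]$, alternately increasing and decreasing. By uniqueness and the interpolation argument of Lemma 2.1, $z^*$ is affine wherever $g$ is. Hence $g$ has at least $2^m$ pieces.

Now replace the conditions on the $z_k$ as in (5.1), and leave $r$ unchanged. The result is a problem (1.2) with $J$ a scaling of $T$. As $\varepsilon\to0$, the endpoints of the new intervals converge to those of the old ones. The objective is continuous and coercive in $z$, so $\phi(1+\varepsilon^2\xi)\to g(\xi)$. Lemma 2.2 completes the proof. □

The same mechanism makes a single subproblem hard to parallelize. Dobkin, Lipton and Reiss (1979)[5] proved that linear programming is P-hard; see [14] for two variables per inequality. We show that hardness persists for (1.2) with a tridiagonal matrix. The idea of storing a tape in real numbers and updating it by piecewise affine maps goes back at least to Moore (1990)[17].

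**THEOREM 6.2.** *Let $\gamma<1$. A Boolean circuit with given inputs can be transformed in logarithmic space into a rational vector $F$, a rational tridiagonal matrix $J$ and an index $k$ with the following property. Every exact solution of (1.2) with $\mu=1$ has $s_k>0$ if the circuit outputs $1$, and $s_k<0$ if it outputs $0$.*

*Proof.* Call a map *elementary* if it has the form $D\mapsto\alpha D+c+\beta\min(D-e,0)$ with rational constants. These include $D\mapsto|D|$. Every increasing piecewise linear bijection of $\mathbb R$ with finitely many pieces and rational data is a composition of elementary maps.

We first make an observation. Let $f$ be affine and nonconstant on each of finitely many disjoint nondegenerate compact intervals, with rational data. Suppose that any two of the image intervals are equal or disjoint. Then $f$ is the restriction of a composition of elementary maps.

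Indeed, an increasing bijection moves the intervals affinely to any disjoint positions in the same order. Place the first $i$ intervals in $(-1,0)$ and the others in $(1,\infty)$, and apply $|\cdot|$. This reverses the order and the orientations of the first $i$ intervals. Such reversals produce every order and every choice of orientations: bring an interval to the front, reverse it if necessary, move it to the back, and continue with the others. If two intervals have the same image under $f$, bring them to the front with suitable orientations. Place them at $[-2,-1]$ and $[1,2]$, with the others further right, and identify them by $|\cdot|$. Induction on the number of intervals proves the observation.

Encode a tape $b_1\dots b_m$ of bits, $m\ge2$, by $D=\sum_i2b_i4^{-i}$. Then $D$ lies in one of the four disjoint intervals $b_1/2+b_2/8+[0,1/24]$. By the observation, every operation on the first two bits is a fixed composition of elementary maps.

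So is the map that equals $-1-4D$ on $[0,1/6]$ and $4D-1$ on $[1/2,2/3]$. Follow this map by $v\mapsto|v+4^{-m}|+4^{-m}-1$. The result is $4D-2b_1+2b_14^{-m}$, which encodes the rotated tape $b_2\dots b_mb_1$.

Give each input and each gate one cell of the tape. Rotations and swaps bring any two cells to the front, and copying and NAND are two-bit operations. So a polynomial number of these operations, which can be listed in logarithmic space, places the output of the circuit in $b_1$. A final subtraction of $1/4$ turns this bit into the sign of $D$. All constants and intermediate values in this computation, including the numbers $D-e$, are bounded in absolute value by a fixed power of two $R\ge1$.

To apply Lemma 6.1, give $z_1$ the interval $[-R,R]$ and let $\lambda_1$ be the code of the initial tape. Represent each elementary map, acting on the preceding unknown $D$, by two new unknowns. The first, $u$, has $\lambda=D-e$ and interval $[-2R,0]$. The second has $\lambda=\alpha D+c+\beta u$ and interval $[-R,R]$. With $A=R$, the unique minimizer of $E$ carries out the computation.

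Mapping all the intervals increasingly onto $[-1,1]$ gives an $\ell_1$ problem (1.2) with three diagonals and $\mu=1$, and preserves the sign of the last unknown. Append a zero column and a zero row whose entry of $F$ exceeds all other residuals on the cube. Then $\|r\|_\infty$ is constant on the cube, so the conclusion holds for every $\gamma<1$. Finally, center the band by Remark 2.1. The weights $\kappa^k$ are powers of two, and all the data can be written in logarithmic space. □

Circuit evaluation is P-complete (Ladner (1975)[13]). Hence, unless $\mathrm{NC}=\mathrm P$, exact tridiagonal steps for $\gamma<1$ cannot be computed in polylogarithmic time with polynomially many processors. In contrast, the Levenberg–Marquardt step for a given multiplier solves a linear system, and linear systems can be solved within those bounds (Csanky (1976)[4]).

## 7. Summary and Concluding Remarks.

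Theorems 3.1, 4.1, 5.1, 5.2 and 6.1, together with Remark 2.1 and the bound $N(n)\le2^{6n}$, establish the table in Section 1. The convergence theory of [7] treats all the norms in (1.2) alike, and all of them preserve the sparsity of $J$. They nevertheless differ on tridiagonal Jacobians, and already on scalings of the second-difference matrix. There the minimax curve has quasi-polynomially many pieces in the worst case, whereas any $\ell_1$ term allows exponentially many. In each of our lower bounds, the breakpoints constructed lie in an arbitrarily short interval of radii about $\mu=1$. A single reduction of the radius can therefore pass over all of them.

These are worst-case statements about exact solutions, and the examples use extreme scalings. They bound from below the work of following the curve. They give no such bound for a method that jumps to the new radius, since one subproblem is a linear program of size $O(n)$. Nor do they apply to coarse approximation. If one interpolates solutions at radii between which $\phi$ drops by $\epsilon\|F\|_a$, one obtains a feasible curve with $O(1/\epsilon)$ segments that is optimal to within $\epsilon\|F\|_a$. This gives a further reason to allow the inexact steps of [7].

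We have not determined the constant between $1/2$ and $7/2$ in Theorem 5.1, and we do not claim that the exponent in Theorem 3.1 is sharp.
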